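# On the average-case convergence of MR and CG for a fixed real symmetric matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal residual (MR) method in exact arithmetic for a fixed nonsingular real symmetric matrix of order $n$ and a real standard normal initial residual. We prove that the expected squared residual norm in step $i<n$ lies between $W_i^2$ and $(n-i)W_i^2$, where $W_i$ is the worst-case relative residual norm. Both constants are optimal for $1\le i\le n-1$. For each step before termination we construct a deterministic initial residual whose squared residual norm bounds this expectation from above. It exceeds the expectation by at most a factor of order $\log(n-i+1)$, and this order is sharp. For the matrices $\operatorname{tridiag}(-1,2(1+\delta),-1)$ with $\delta\ge0$, we determine the whole average convergence curve up to absolute constants. For these matrices the "unbiased" initial residual, whose eigencomponents are all equal, overestimates the root mean square residual norm by a factor of exact order $(n/(n-i))^{1/2}$. For positive definite $A$, the results apply to the conjugate gradient (CG) method when the initial error is standard normal in the $A$-inner product.

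**Key words.** Krylov subspace methods, minimal residual method, conjugate gradient method, average-case analysis, Lewis weights, tridiagonal Toeplitz matrices

**AMS subject classifications.** 65F10, 60B20, 15B05

## 1. Introduction

Consider a linear algebraic system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and nonsingular. Write $A=Q\Lambda Q^T$ with $Q$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Let $\pi_i$ be the set of real polynomials $p$ with $\deg p\le i$ and $p(0)=1$. In exact arithmetic, the residuals of the MR method and, for positive definite $A$, the errors of the CG method satisfy

$$\|r_i\|=\min_{p\in\pi_i}\|p(A)r_0\|,\qquad \|e_i\|_A=\min_{p\in\pi_i}\|p(A)A^{1/2}e_0\|. \tag{1.2}$$

We state our results for MR. They hold for CG with $A^{1/2}e_0$ in the role of $r_0$.

The worst case in (1.2) is described by a polynomial approximation problem [9, 14],

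$$W_i\equiv\max_{r_0\ne0}\frac{\|r_i\|}{\|r_0\|}=\min_{p\in\pi_i}\max_k|p(\lambda_k)|. \tag{1.3}$$

Liesen and Tichý [15] analyzed $W_{n-1}$, and the initial residuals $r_0^w$ that attain it, for positive definite tridiagonal Toeplitz matrices. They represented the average case by the *unbiased* vector $r_0^u=Q[1,\dots,1]^T$, and showed that its relative residual norm in step $n-1$ is within a constant factor of $W_{n-1}$.

We ask whether the unbiased vector really behaves like an average one and, if it does not, which vector does. Let $r_0^g$ have independent real standard normal entries, and put

$$\mathcal E_i\equiv\mathbb E\,\|r_i^g\|^2 .$$

The length and the direction of $r_0^g$ are independent. Hence $\mathcal E_i/n$ is the mean of $\|r_i\|^2/\|r_0\|^2$ over the unit sphere. Using one polynomial for all initial residuals gives

$$\mathcal E_i\le\|r_i^u\|^2\le nW_i^2 ; \tag{1.4}$$

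for the second inequality see also [10, Section 5]. We know of no sharper upper bound of this kind for an arbitrary fixed matrix.

Our main result is that, in every step before termination,

$$W_i^2\;\le\;\mathcal E_i\;\le\;\|r_i^\ell\|^2\;\le\;(n-i)\,W_i^2 . \tag{1.5}$$

Here $r_0^\ell$ is a deterministic vector that depends on $i$ and is defined by Lewis weights [12]. It equals $r_0^u$ for $i=0$. For distinct eigenvalues and $i=n-1$, it is the worst-case vector $r_0^w$ scaled to unit length. The outer constants in (1.5) are optimal for $1\le i\le n-1$. Moreover, $\|r_i^\ell\|^2/\mathcal E_i$ is at most a constant times $\log(n-i+1)$, and this order is attained.

For the matrices of [15] no logarithm occurs, and $\mathcal E_i$ has the exact order $(1-i/n)\|r_i^u\|^2$. Thus the unbiased vector describes the average well for $i\le n/2$, but in the next-to-last step it overestimates the residual norm by a factor of order $n^{1/2}$.

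The probabilistic analyses of CG and MR in [5, 17] concern random matrices, and the random-start analysis in [11] concerns the largest eigenvalue. For tridiagonal Toeplitz systems, bounds and exact formulas with deterministic right hand sides are given in [13, 16], and attainable convergence curves are studied in [3]. The closest relative of (1.5) that we know is the inequality of Dyer, Frieze and McDiarmid [8]. It bounds the expected value of a linear program with independent uniform costs in terms of the number of constraints. The upper bound in (1.5) is a least squares analogue, although our proof is different, since a least squares problem has no optimal basis on which to condition.

Section 2 collects basic formulas and introduces $r_0^\ell$. Section 3 proves the results for general symmetric matrices. Tridiagonal Toeplitz matrices are treated in Section 4 and the Poisson equation in Section 5. Section 6 contains conclusions, and the Appendix supplies the trigonometric facts that we use. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive *absolute* constants, and $\preceq$ is the positive semidefinite order.

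## 2. Formulas for an arbitrary iteration step

Let $A$ have $d$ distinct eigenvalues. Since $r_i=0$ for $i\ge d$, we always assume $0\le i<d$, and we put

$$m\equiv n-i .$$

### 2.1. General results

The set

$$V=\{[p(\lambda_1),\dots,p(\lambda_n)]^T: p\in\pi_i\}$$

is a translate of an $i$-dimensional subspace $S\subset\mathbb R^n$. We can therefore write

$$V=\Big\{v:\ \sum_k v_ku_k=z\Big\},\qquad S^\perp=\{[u_1^Ty,\dots,u_n^Ty]^T:y\in\mathbb R^m\},$$

where $u_1,\dots,u_n$ span $\mathbb R^m$. A nonzero polynomial of degree at most $i$ has fewer than $d$ roots. Hence $0\notin V$ and $S$ contains no coordinate vector, which means that $z\ne0$ and all $u_k\ne0$.

For a positive vector $w\in\mathbb R^n$ define

$$M(w)=\sum_{k=1}^n w_k^{-1}u_ku_k^T .$$

Let $\mathcal C=\{c:\ c^Tv=1\text{ for all }v\in V\}$. If $r_0=Q[\varrho_1,\dots,\varrho_n]^T$ and $w_k=\varrho_k^2>0$, then least squares duality gives

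$$\|r_i\|^2=\min_{v\in V}\sum_kw_kv_k^2=z^TM(w)^{-1}z=\Big(\min_{c\in\mathcal C}\sum_k \frac{c_k^2}{w_k}\Big)^{-1}. \tag{2.1}$$

Duality between the maximum norm and the 1-norm gives

$$W_i^{-1}=\min_{c\in\mathcal C}\|c\|_1 . \tag{2.2}$$

For $i=d-1$ these are the formulas of [14, Theorems 2.1 and 3.1],

$$\|r_{d-1}\|^{-2}=\sum_{j=1}^d \frac{L_j^2}{\bar w_j},\qquad W_{d-1}^{-1}=\sum_{j=1}^dL_j,\qquad L_j=\prod_{l\ne j}\frac{|\lambda_l|}{|\lambda_l-\lambda_j|}. \tag{2.3}$$

In (2.3) the indices run over the distinct eigenvalues, and $\bar w_j$ is the sum of the $w_k$ belonging to the $j$th of them.

### 2.2. The random initial residual

The coordinates $g_1,\dots,g_n$ of $r_0^g$ in the eigenvector basis are independent and standard normal. We write $g^2=[g_1^2,\dots,g_n^2]^T$, and $\gamma$ denotes a scalar standard normal variable. The classical identity $\mathbb E\exp(-a^2/(2\gamma^2))=e^{-|a|}$ implies the equality in distribution

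$$\sum_k\frac{a_k^2}{g_k^2}\ \overset{d}{=}\ \frac{(\sum_k|a_k|)^2}{\gamma^2}. \tag{2.4}$$

This is the stability of the Lévy distribution. Its use for rational functions of normal variables goes back to Shepp [18]; see also [7, Section 1].

**Proposition 2.1.** *The variable $\|r_i^g\|$ stochastically dominates $W_i|\gamma|$, so that $\mathcal E_i\ge W_i^2$. If $d=n$, then*

$$\|r_{n-1}^g\|\overset d=W_{n-1}|\gamma|. \tag{2.5}$$

*In every step,*

$$\mathbb E\|r_i^g\|^{2j}\le(2j-1)!!\;\mathcal E_i^{\,j},\qquad j=1,2,\dots \tag{2.6}$$

*Proof.* Insert a minimizer of (2.2) into (2.1) and apply (2.4). This proves the domination. For $m=1$ the set $\mathcal C$ has a single element, which gives (2.5).

The function $Y(t)=\min_{c\in\mathcal C}\sum_kc_k^2t_k$ is homogeneous and superadditive on positive vectors. Let $t,t'$ be independent copies of $[g_1^{-2},\dots,g_n^{-2}]^T$. By (2.4), $(a+b)^2t\overset d=a^2t+b^2t'$ for $a,b\ge0$. Hence $\Psi(a)=\mathbb E\exp(-a^2Y(t)/2)$ satisfies $\Psi(a+b)\le\Psi(a)\Psi(b)$. We now use the moment argument for "new better than used" distributions [2]. By (2.1),

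$$\nu_j\equiv\int_0^\infty\frac{a^{2j-1}}{(2j-1)!}\Psi(a)\,da=\frac{\mathbb E\|r_i^g\|^{2j}}{(2j-1)!!},$$

and

$$\nu_{j+1}=\int_0^\infty\!\!\int_0^\infty\frac{a^{2j-1}\,b}{(2j-1)!}\Psi(a+b)\,da\,db\le\nu_j\nu_1 .\qquad\square$$

By (2.6), $\mathbb E\exp(\|r_i^g\|^2/(4\mathcal E_i))\le\sqrt2$. The Markov and Paley–Zygmund inequalities give

$$\mathbb P\big(\|r_i^g\|^2\ge t\,\mathcal E_i\big)\le\sqrt2\,e^{-t/4},\qquad \mathbb P\big(\|r_i^g\|^2\ge\mathcal E_i/2\big)\ge1/12 .$$

Thus the size of $\mathcal E_i$ is not determined by rare initial residuals.

### 2.3. The Lewis initial residual

The weights in the next lemma are the $\ell_1$ Lewis weights [12] of $S^\perp$. The contraction argument is due to Cohen and Peng [4].

**Lemma 2.2.** *There is a unique positive vector $\ell\in\mathbb R^n$ with*

$$\ell_k^2=u_k^TM(\ell)^{-1}u_k=\max_{0\ne c\in S^\perp}\frac{c_k^2}{\sum_jc_j^2/\ell_j},\qquad k=1,\dots,n. \tag{2.7}$$

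*It satisfies*

$$\sum_k\ell_k=m,\qquad \max_k\ell_k\le\tau\equiv\max_{0\neq c\in S^\perp}\frac{\|c\|_\infty^2}{\|c\|^2}\le1 . \tag{2.8}$$

*Proof.* The second equality in (2.7) follows from Cauchy's inequality. The map $\Gamma(w)_k=(u_k^TM(w)^{-1}u_k)^{1/2}$ is order preserving, and $\Gamma(tw)=t^{1/2}\Gamma(w)$. It is therefore a contraction in the complete metric $\max_k|\log(w_k/w_k')|$, and it has a unique fixed point $\ell$. Then $\sum_k\ell_k=\operatorname{tr}(M(\ell)^{-1}M(\ell))=m$. With $t=\max_k\ell_k$, monotonicity gives $\ell_k\le\Gamma(t,\dots,t)_k\le(t\tau)^{1/2}$, so that $t\le\tau$. $\square$

We define the *Lewis initial residual for step $i$* by

$$r_0^\ell=Q[\ell_1^{1/2},\dots,\ell_n^{1/2}]^T,\qquad \|r_0^\ell\|^2=n-i,$$

and denote its $i$th MR residual by $r_i^\ell$. For $i=0$, (2.8) gives $r_0^\ell=r_0^u$. For $i=n-1$, (2.7) gives $\ell_k=L_k/\sum_jL_j$, which describes the worst-case vector of [15, (2.6)].

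Replacing $u_k$ and $z$ by $M(\ell)^{-1/2}u_k$ and $M(\ell)^{-1/2}z$ changes neither $V$ nor $\ell$. We therefore assume from now on that $M(\ell)=I$. Then $u_k=\ell_k\hat u_k$ with unit vectors $\hat u_k$, and

$$\sum_k\ell_k\hat u_k\hat u_k^T=I,\qquad M(g^2)=\sum_k\frac{\ell_k^2}{g_k^2}\hat u_k\hat u_k^T,\qquad \|r_i^\ell\|=\|z\|. \tag{2.9}$$

## 3. Symmetric matrices

### 3.1. Connection with random projections

We need a bound on the expected inverse of $M(g^2)$ in the particular direction $z$. Trace exponential methods [1, 21] control traces and extreme eigenvalues, and the results on inversion bias in [6] are approximations. The next lemma gives a comparison in the positive semidefinite order with no loss in the constant. Its proof runs a randomized Kaczmarz iteration (cf. [19]) in an order determined by exponential clocks.

**Lemma 3.1.** *Let $P_1,\dots,P_J$ be independent random orthogonal projections on $\mathbb R^m$ with $\mathbb EP_j=\mu I$. Let $\xi_1,\dots,\xi_J$ be independent Bernoulli variables with mean $\mu$. Then, for all positive numbers $\sigma,a_1,\dots,a_J$,*

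$$\mathbb E\Big(\sigma I+\sum_ja_jP_j\Big)^{-1}\preceq\mathbb E\Big(\sigma+\sum_ja_j\xi_j\Big)^{-1}I. \tag{3.1}$$

*Proof.* Put $H=\sigma I+\sum_ja_jP_j$ and $X=\sum_ja_j\xi_j$, and fix a unit vector $y$. If $y=x_0+\sum_{j\ge1}x_j$ with $x_j$ in the range of $P_j$, then

$$y^TH^{-1}y\le\frac{\|x_0\|^2}{\sigma}+\sum_{j\ge1}\frac{\|x_j\|^2}{a_j}. \tag{3.2}$$

To see this, write $y^TH^{-1}y=\max_f(2f^Ty-f^THf)$ and maximize each summand separately.

For an ordered list $\alpha=(j_1,\dots,j_k)$ of distinct indices, put $\Pi_\alpha=(I-P_{j_k})\cdots(I-P_{j_1})$. Successive conditioning gives $\mathbb E\|\Pi_\alpha y\|^2=(1-\mu)^{k}$. For any two such lists,

$$\mathbb E\,(\Pi_\alpha y)^T(\Pi_\beta y)\le(1-\mu)^{|\alpha\cup\beta|}. \tag{3.3}$$

Indeed, a factor whose index occurs in only one list can be replaced by its mean $(1-\mu)I$. Two orderings of $\alpha\cap\beta$ remain, and Cauchy's inequality bounds their contribution by $(1-\mu)^{|\alpha\cap\beta|}$.

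Let $\eta_0,\dots,\eta_J$ be exponential variables with rates $\sigma,a_1,\dots,a_J$, independent of each other and of the projections. Let $\alpha(t)$ list the indices $j\ge1$ with $\eta_j<t$, in increasing order of $\eta_j$. Telescoping gives

$$y=\Pi_{\alpha(\eta_0)}y+\sum_{j:\ \eta_j<\eta_0}P_j\Pi_{\alpha(\eta_j)}y. \tag{3.4}$$

Let $y(t)$ be the mean of $\Pi_{\alpha(t)}y$ over the clocks alone, and define $y_j(t)$ in the same way with the index $j$ deleted. Averaging (3.4) over the clocks gives a decomposition admissible in (3.2), with

$$x_0=\sigma\int_0^\infty e^{-\sigma t}y(t)\,dt,\qquad x_j=a_jP_j\int_0^\infty e^{-(\sigma+a_j)t}y_j(t)\,dt .$$

Represent $y(s)$ and $y(t)$ by two independent sets of clocks. The index $j$ belongs to the union of the two lists with probability $1-e^{-a_j(s+t)}$, independently for different $j$. By (3.3),

$$\mathbb E\,y(s)^Ty(t)\le\prod_j\big(1-\mu+\mu e^{-a_j(s+t)}\big)=\mathbb E\,e^{-(s+t)X}.$$

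Integration gives $\mathbb E\|x_0\|^2\le\sigma^2\,\mathbb E(\sigma+X)^{-2}$. Since $y_j(t)$ is independent of $P_j$, the same argument gives

$$\mathbb E\|x_j\|^2\le\mu a_j^2\,\mathbb E\Big(\sigma+a_j+\sum_{l\ne j}a_l\xi_l\Big)^{-2}=a_j^2\,\mathbb E\frac{\xi_j}{(\sigma+X)^2}.$$

Now (3.2) yields $\mathbb E\,y^TH^{-1}y\le\mathbb E\,[(\sigma+X)/(\sigma+X)^2]$, which is (3.1). $\square$

### 3.2. Average-case and worst-case convergence quantities

**Theorem 3.2.** *Let $A\in\mathbb R^{n\times n}$ be symmetric and nonsingular with $d$ distinct eigenvalues, and let $0\le i<d$. Then*

$$W_i^2\le\mathcal E_i\le\|r_i^\ell\|^2\le(n-i)W_i^2. \tag{3.5}$$

*For each $n$ and each $1\le i\le n-1$, the infimum and the supremum of $\mathcal E_i/W_i^2$ over positive definite matrices with $d>i$ are $1$ and $n-i$.*

*Proof.* The first inequality is in Proposition 2.1. The last follows from (1.3) and $\|r_0^\ell\|^2=n-i$. By (2.1) and (2.9), the middle one follows from

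$$\mathbb E\,M(g^2)^{-1}\preceq I. \tag{3.6}$$

To prove (3.6), draw independent indices $k_1,\dots,k_J$ with $\mathbb P(k_j=k)=\ell_k/m$, and put $P_j=\hat u_{k_j}\hat u_{k_j}^T$. By (2.9), $\mathbb EP_j=I/m$. Let $a_j=(m/J)^2\gamma_j^{-2}$, where the $\gamma_j$ are further independent standard normal variables. Apply Lemma 3.1 conditionally on the $a_j$, and then average over them.

If the index $k$ is drawn $J_k$ times, then (2.4) shows that

$$\sum_ja_jP_j\overset d=\sum_k\Big(\frac{mJ_k}{J}\Big)^2\frac{\hat u_k\hat u_k^T}{g_k^2},\qquad \sum_ja_j\xi_j\overset d=\Big(\frac mJ\sum_j\xi_j\Big)^2\frac1{\gamma^2}.$$

As $J\to\infty$, the law of large numbers and bounded convergence give

$$\mathbb E\big(\sigma I+M(g^2)\big)^{-1}\preceq\mathbb E(\sigma+\gamma^{-2})^{-1}I\preceq(\mathbb E\gamma^2)I=I .$$

Letting $\sigma\downarrow0$ proves (3.6).

For optimality, fix an integer $\nu$ with $1\le\nu\le n-i$. Let the distinct eigenvalues be $1,t,2t,\dots,it$, where $1$ has multiplicity $\nu$. As $t\to\infty$, the factor $L_j$ of the eigenvalue $1$ tends to one, and the other factors tend to zero. By (2.3), $W_i\to1$ and $\|r_i^g\|^2\to g_1^2+\dots+g_\nu^2$ almost surely. Since $\|r_i^g\|\le\|r_0^g\|$, dominated convergence gives $\mathcal E_i/W_i^2\to\nu$. $\square$

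Since $W_i\le1$, the mean of $\|r_i\|^2/\|r_0\|^2$ over the sphere is at most $1-i/n$, even for indefinite $A$. This is the value obtained by projecting out a fixed $i$-dimensional subspace. For $i=1$, the statement is the comparison of means in a stochastic inequality conjectured by Drton and Xiao [7, Conjecture 3.8].

### 3.3. Accuracy of the Lewis initial residual

**Theorem 3.3.** *Under the assumptions of Theorem 3.2,*

$$\mathcal E_i\gtrsim\frac{\|r_i^\ell\|^2}{\log(n-i+1)}. \tag{3.7}$$

*There is a sequence of positive definite matrices and steps with $n-i\to\infty$ for which the two sides have the same order.*

*Proof.* Let $J=J_0+\lceil\log_2m\rceil$, where the integer $J_0\ge14$ is an absolute constant chosen below. For $0\le j\le J$ put

$$X_k=\min\{\ell_k^2/g_k^2,\,4^J\},\qquad G_j=\Big(4^jI+\sum_kX_k\hat u_k\hat u_k^T\Big)^{-1},$$

$$\beta_j=\max_{\|y\|=1}\mathbb E\min\{(y^TG_jy)^{-1/2},\,2^J\}.$$

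We first show that, for every unit vector $y$,

$$\mathbb E\,y^TG_jy\ge(4^j+640\beta_j)^{-1}. \tag{3.8}$$

Put $x=G_jy$. Define $G_j^{(k)}$ like $G_j$, but without the $k$th summand, and let $\kappa_k=\hat u_k^TG_j^{(k)}\hat u_k\le1$. The Sherman–Morrison formula gives

$$\hat u_k^Tx=\frac{\hat u_k^TG_j^{(k)}y}{1+\kappa_kX_k}.$$

Write $\mathbb E_k$ for the mean over $g_k$ alone. Since $G_j^{(k)}$ does not depend on $g_k$, Cauchy's inequality yields

$$\big(\mathbb E\,X_k\hat u_k^Tx\big)^2\le\mathbb E\phi_k\cdot\mathbb E\,X_k(\hat u_k^Tx)^2,\qquad \phi_k\equiv\frac{\big(\mathbb E_k[X_k/(1+\kappa_kX_k)]\big)^2}{\mathbb E_k[X_k/(1+\kappa_kX_k)^2]}. \tag{3.9}$$

Let $t=\min\{\kappa_k^{-1/2},2^J\}$, so that $t\ge1\ge\ell_k$. The mean in the numerator of $\phi_k$ is at most $\mathbb E_k\min\{\ell_k^2/g_k^2,t^2\}\le2\ell_kt$. The event $\ell_k/t\le|g_k|\le2\ell_k/t$ has probability at least $\ell_k/(10t)$, and on it $X_k/(1+\kappa_kX_k)^2\ge t^2/16$. Thus $\phi_k\le640\,\ell_kt$. Since $\kappa_k\ge\hat u_k^TG_j\hat u_k$, we get $\mathbb E\phi_k\le640\,\ell_k\beta_j$.

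Take expectations in the identity $1=4^jy^Tx+\sum_k(y^T\hat u_k)X_k\hat u_k^Tx$. By (3.9) and Cauchy's inequality,

$$1\le\Big(4^j+\sum_k(y^T\hat u_k)^2\,\mathbb E\phi_k\Big)\;\mathbb E\Big(4^j\|x\|^2+\sum_kX_k(\hat u_k^Tx)^2\Big).$$

The first factor is at most $4^j+640\beta_j$ by (2.9), and the second equals $\mathbb E\,y^TG_jy$. This proves (3.8).

Markov's inequality, applied to the nonnegative variable $1-4^jy^TG_jy$, now gives

$$\mathbb P\big(y^TG_jy<4^{-j}/2\big)\le1280\,\beta_j4^{-j}. \tag{3.10}$$

For $l\ge j$ we have $G_l\preceq G_j$, so the probability that $(y^TG_jy)^{-1/2}>2^{l+1}$ is at most $1280\,\beta_l4^{-l}$. Summing over dyadic intervals,

$$\beta_j\le2^{j+1}+2560\sum_{l=j}^J2^{-l}\beta_l .$$

Hence $B=\max_{14\le j\le J}(\beta_j-2^{j+1})_+$ satisfies $B\le5120J+B/2$. It follows that $\beta_j\le2^{j+1}+10240J$ for $14\le j\le J$.

Consequently there is an absolute constant $C\ge4^{14}$ such that the right hand side of (3.10) is at most $1/4$ whenever $CJ\le4^j\le4^J$. Choose $J_0$ so that $4^J\ge CJ$ for all $J\ge J_0$, and take the least $j$ with $4^j\ge CJ$. The truncation changes some $X_k$ with probability at most $\sum_k\ell_k2^{-J}\le1/4$. Therefore, with probability at least $1/2$,

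$$y^TM(g^2)^{-1}y\ge y^TG_jy\ge(8CJ)^{-1}.$$

The choice $y=z/\|z\|$ gives (3.7).

For sharpness, let $A_D=\operatorname{tridiag}(-1,2,-1)$ have order $D$, and take $A=A_D\oplus A_D$ and $i=D-1$. Then $m=D+1$, and $L_j=2\cos^2(j\pi/(2D+2))$ by [15, (3.9)]. The difference of the two coordinate vectors belonging to a double eigenvalue lies in $S^\perp$. Inserting it into (2.7) shows that the smaller of the two Lewis weights is at least $1/2$. By (2.3), $\|r_i^\ell\|^2\ge1/(4D)$.

On the other hand, $L_j\ge1$ for $j\le K\equiv\lceil D/2\rceil$. Thus $\|r_i^g\|^{-2}\ge Y_1+\dots+Y_K$, where the $Y_j$ are independent with $\mathbb P(Y_j>t)=1-e^{-1/(2t)}$. The variable $\min\{Y_j,K\}$ has mean $\gtrsim\log K$ and second moment at most $K$. By Chebyshev's inequality, $\|r_i^g\|^2\lesssim1/(D\log D)$ outside an event of probability $O(\log^{-2}D)$. By (2.6) and Cauchy's inequality, this event contributes $O(\mathcal E_i/\log D)$ to $\mathcal E_i$. Hence $\mathcal E_i\lesssim1/(D\log D)$ for large $D$. $\square$

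**Remark 3.4.** The initial residual in Theorem 3.2 must be real. Up to scaling, the last example is MR for $A_D$ with a complex standard normal initial residual. Its mean squared residual norm in step $D-1$ has order $1/(D\log D)$, whereas $W_{D-1}^2=D^{-2}$.

**Remark 3.5.** The proofs of the inequalities use only the description of $V$ by $u_1,\dots,u_n$ and $z$. For positive definite $A$ they therefore apply to $\Lambda^{-1/2}V$. This covers CG with a standard normal initial *residual*, and gives

$$\widetilde W_i^2\le\mathbb E\|e_i\|_A^2\le(n-i)\widetilde W_i^2,\qquad \widetilde W_i=\min_{p\in\pi_i}\max_k\lambda_k^{-1/2}|p(\lambda_k)|.$$

## 4. Symmetric positive definite tridiagonal Toeplitz matrices

Let $A=\operatorname{tridiag}(-1,2(1+\delta),-1)$ with $\delta\ge0$. This is the discretized reaction-diffusion operator studied in [15]. Put $N=n+1$, $\theta_k=k\pi/N$ and $\omega_k=\cos\theta_k$, and define $\rho\in(0,1]$ by

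$$\omega_*\equiv1+\delta=(\rho+\rho^{-1})/2 .$$

Then $\lambda_k=2(\omega_*-\omega_k)$. We write residual polynomials in the variable $\omega$, normalized by $p(\omega_*)=1$. Let

$$s_j=1+\rho^2+\dots+\rho^{2j-2},\qquad \Phi_i=\frac{\rho^{2i}\,s_{n-i}}{s_{i+1}\,s_{n+1}} .$$

The sequence $s_j$ is increasing and $s_j/j$ is nonincreasing. We denote the Chebyshev polynomials of the first and second kind by $T_j$ and $U_j$. They satisfy $T_j(\omega_*)=(\rho^j+\rho^{-j})/2$ and $U_j(\omega_*)=\rho^{-j}s_{j+1}$.

**Theorem 4.1.** *For these matrices, uniformly in $n\ge2$, $\delta\ge0$ and $0\le i\le n-1$,*

$$\mathbb E\,\frac{\|r_i^g\|^2}{\|r_0^g\|^2}\;\asymp\;\frac{n-i}{n}\,\frac{\|r_i^u\|^2}{\|r_0^u\|^2}\;\asymp\;\frac{n-i}n\,\Phi_i . \tag{4.1}$$

We prove this through three lemmas. By [15, (3.11)] and the inequality $\rho\lambda_k=|e^{\mathrm i\theta_k}-\rho|^2\ge\sin^2\theta_k$,

$$L_k=\frac{2U_n(\omega_*)\sin^2\theta_k}{N\lambda_k}\le\frac{2\rho^{1-n}s_N}{N}. \tag{4.2}$$

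For a polynomial $\psi$ of degree less than $m$, put

$$c_k=(-1)^{k+1}L_k\psi(\omega_k),\qquad k=1,\dots,n. \tag{4.3}$$

Lagrange interpolation of $p\psi$ gives $c^Tv=\psi(\omega_*)$ for all $v\in V$. Counting dimensions, the vectors (4.3) form $S^\perp$, and those with $\psi(\omega_*)=1$ form $\mathcal C$.

### 4.1. Upper bounds

**Lemma 4.2.** *The quantity $\tau$ in (2.8) satisfies $\tau\lesssim m/N$.*

*Proof.* Let $0\ne c\in S^\perp$, and put $x=1-\cos\theta$. After rescaling $\psi$ in (4.3), we have $|c_k|=|f(\theta_k)|$ for the first of the two functions

$$f=(1+\cos\theta)\,\psi(\cos\theta)\,\frac{x}{x+\delta},\qquad \tilde f=(1+\cos\theta)\,\psi(\cos\theta)\,\frac{x+m^{-2}}{x+\delta+m^{-2}} .$$

On $(0,\pi]$ they satisfy $|f|\le|\tilde f|\le(1+1/(m^2x))|f|$. By (A.4), $|\tilde f|\ge\|\tilde f\|_\infty/2$ on a subinterval of $[0,\pi]$ of length $1/(32m)$. On its right half $\theta\ge1/(64m)$, so that $|f|\gtrsim\|\tilde f\|_\infty\ge\|c\|_\infty$ there. If $N\ge128\pi m$, this half contains at least $N/(128\pi m)$ nodes $\theta_k$, and the claim follows. Otherwise it follows from $\tau\le1$. $\square$

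**Lemma 4.3.** *The unbiased residual satisfies $\|r_i^u\|^2\le3N\Phi_i$.*

*Proof.* By (A.1), $\sum_kU_i(\omega_k)^2=N(i+1)-(i+1)^2=(i+1)m$. The choice $p=U_i/U_i(\omega_*)$ gives

$$\|r_i^u\|^2\le\frac{(i+1)m\rho^{2i}}{s_{i+1}^2}\le N\Phi_i\frac m{s_m}\le\frac{N\Phi_i}{\rho^{2m}}.$$

Also by (A.1), $\sum_kp(\omega_k)^2$ is at most $N$ times the mean of $p(\cos\theta)^2$. Minimizing this mean in the Chebyshev basis gives

$$\|r_i^u\|^2\le\frac{N}{1+2\sum_{j=1}^iT_j(\omega_*)^2}\le\frac{2N\rho^{2i}}{s_{i+1}}=2N\Phi_i\frac{s_N}{s_m}.$$

If $\rho^{2m}\ge1/3$, use the first bound. Otherwise use the second, together with $s_N/s_m\le(1-\rho^{2m})^{-1}<3/2$. $\square$

### 4.2. The lower bound

To avoid the logarithm in (3.7), we adapt $\psi$ to the random weights by the Bernstein–Szegő construction [20, Section 2.6]. In this subsection, integrals are means over one period.

**Lemma 4.4.** *The average satisfies $\mathcal E_i\gtrsim m\Phi_i$.*

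*Proof.* We first prove

$$\mathcal E_i\gtrsim m\,\rho^{2i}s_m/s_N^2. \tag{4.4}$$

By (2.1), (4.2) and (4.3), every nonzero polynomial $\psi$ of degree less than $m$, which may depend on $g$, gives

$$\|r_i^g\|^2\ge\frac{N^2\rho^{2n-2}}{4s_N^2}\,Z,\qquad Z\equiv\frac{\psi(\omega_*)^2}{\sum_k\psi(\omega_k)^2g_k^{-2}} .$$

It thus suffices to find $\psi$ with

$$\mathbb EZ\gtrsim m\,s_m\,\rho^{2-2m}/N^2. \tag{4.5}$$

Suppose that $\rho^{m-1}\ge1/2$. Let $\psi(\cos\theta)$ be the Fejér kernel $F_m(\theta)$. Then $\psi(\omega_*)\ge m$, and $\sum_k|\psi(\omega_k)|\le N$ by (A.2). By (2.4), $\mathbb EZ\ge m^2/N^2$, which implies (4.5).

Now suppose that $\rho^{m-1}<1/2$. Let $K$ be the Jackson kernel defined in the Appendix, and let $P(\phi)=(1-\rho^2)/|1-\rho e^{\mathrm i\phi}|^2$ be the Poisson kernel. Define

$$X(\phi)=\frac12\sum_k\frac{K(\theta_k-\phi)+K(\theta_k+\phi)}{g_k^2},\qquad H(\theta)=\int K(\theta-\phi)\frac{P(\phi)}{X(\phi)}\,d\phi .$$

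The function $X$ is even, and it is positive because $K$ has fewer than $n$ distinct zeros in a period. Hence $H$ is a positive even trigonometric polynomial of degree less than $m$, and

$$\sum_kH(\theta_k)g_k^{-2}=\int P=1 .$$

By the Fejér–Riesz theorem, $H(\theta)=|h(e^{\mathrm i\theta})|^2$ for a real polynomial $h$ of degree less than $m$ with $h(0)>0$ and no zeros in the closed unit disk. Define $\psi$ by

$$\psi\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\frac{\zeta^{1-m}h(\zeta)+\zeta^{m-1}h(\zeta^{-1})}2 .$$

Then $\psi(\cos\theta)^2\le H(\theta)$. The maximum principle gives $|\zeta^{m-1}h(\zeta^{-1})|\le|h(\zeta)|$ in the disk. Therefore $\psi(\omega_*)\ge\frac12(\rho^{1-m}-1)h(\rho)\ge\frac14\rho^{1-m}h(\rho)$, and

$$Z\ge\rho^{2-2m}h(\rho)^2/16. \tag{4.6}$$

By the Poisson formula and Jensen's inequality,

$$\log h(\rho)^2=\int P\log H\ge\iint P(\theta)K(\theta-\phi)\big(\log P(\phi)-\log X(\phi)\big)\,d\phi\,d\theta. \tag{4.7}$$

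We have $\log P(\phi)=\log(1-\rho^2)+2\sum_{j\ge1}j^{-1}\rho^j\cos j\phi$. By (A.3), the contribution of this term to (4.7) is

$$-\log(1-\rho^2)-2\sum_{j\ge1}\frac{1-\widehat K(j)}{j}\rho^{2j}\ \ge\ \log s_m-\frac{6}{m(\rho^{-2}-1)}\ \ge\ \log s_m-5 .$$

The last step uses $m(\rho^{-2}-1)\ge2m\log(1/\rho)>2\log2$.

For fixed $\phi$, (2.4), (A.2) and (A.3) show that $X(\phi)\overset d=a(\phi)^2/\gamma^2$, where $a$ is continuous and $0<a(\phi)^2\le6N^2/m$. Since $\log\gamma^2$ is integrable, taking expectations in (4.7) gives

$$\mathbb E\,h(\rho)^2\ge\exp\big(\mathbb E\log h(\rho)^2\big)\gtrsim m\,s_m/N^2 .$$

Together with (4.6) this proves (4.5), and hence (4.4).

If $i+1\ge N/6$, then $s_N\le6s_{i+1}$, and (4.4) proves the lemma. For $i+1<N/6$ we also need the bound

$$\mathcal E_i\gtrsim N\rho^{2i}/(i+1). \tag{4.8}$$

It is clear for $i=0$. For $i\ge1$, split $\{1,\dots,n\}$ into its residue classes modulo $D=\lfloor N/(3i)\rfloor$. Every point of $[0,\pi]$ is within $\pi/(3i)$ of a node from each class. A residual polynomial of degree at most $i$ has maximum modulus at least $1/T_i(\omega_*)\ge\rho^i$ on $[-1,1]$. Expand $p(\cos\theta)$ at a point of maximum modulus, and bound its second derivative by Bernstein's inequality. This shows that on each class

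$$\max_k|p(\omega_k)|\ge(1-\pi^2/18)\rho^i .$$

The minimum of $\sum_kg_k^2p(\omega_k)^2$ is at least the sum of the minima taken for each class separately. Proposition 2.1, applied to each class, gives $\mathcal E_i\gtrsim D\rho^{2i}$, which is (4.8).

In the present case $m>5N/6$, so (4.4) gives $\mathcal E_i\gtrsim N\rho^{2i}/s_N$. Finally,

$$\frac1{s_{i+1}}=1-\rho^2+\frac{\rho^{2i+2}}{s_{i+1}}\le\frac1{s_N}+\frac1{i+1}.$$

Thus $\mathcal E_i\gtrsim N\rho^{2i}/s_{i+1}\ge m\Phi_i$. $\square$

*Proof of Theorem 4.1.* By (2.1) and (2.8), $\|r_i^\ell\|^2\le\tau\|r_i^u\|^2$. Theorem 3.2 and Lemmas 4.2–4.4 give

$$m\Phi_i\lesssim\mathcal E_i\le\|r_i^\ell\|^2\lesssim\frac mN\|r_i^u\|^2\le3m\Phi_i .$$

Division by $\|r_0^u\|^2=n$ yields (4.1). $\square$

For $\delta>0$ we have $\Phi_i\ge(1-\rho^2)^2\rho^{2i}$ and $W_i\le1/T_i(\omega_*)\le2\rho^i$. Hence

$$\mathcal E_i\gtrsim(1-\rho^2)^2\,(n-i)W_i^2 .$$

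For fixed $\delta>0$, these matrices therefore attain the upper bound in (3.5) in all steps, up to a factor that depends only on $\delta$.

## 5. Poisson equation

For $\delta=0$ we have $\rho=1$ and $s_j=j$. Theorem 4.1 becomes

$$\Big(\mathbb E\frac{\|r_i^g\|^2}{\|r_0^g\|^2}\Big)^{1/2}\asymp\frac{1-i/n}{(i+1)^{1/2}},\qquad \frac{\|r_i^u\|}{\|r_0^u\|}\asymp\frac{(1-i/n)^{1/2}}{(i+1)^{1/2}} . \tag{5.1}$$

The second relation agrees with the exact unbiased curve in [15, Proposition 4.1], which is based on [16].

Inserting the Fejér kernel $F_m$ into (4.3) and (2.2) gives $W_i\ge m/(2N)$. With (3.5) and (5.1), this shows that $\mathcal E_i\asymp W_i^2$ for $n/2\le i\le n-1$. The Poisson matrix thus attains the *lower* bound in (3.5), up to an absolute constant, throughout the second half of the iteration.

In the next-to-last step all three convergence quantities are explicit. By (2.5) and [15, (3.20)],

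$$W_{n-1}=\frac1n,\qquad \frac{\|r_{n-1}^u\|}{\|r_0^u\|}=\Big(\frac{2}{3n^2-n}\Big)^{1/2},\qquad \Big(\mathbb E\frac{\|r_{n-1}^g\|^2}{\|r_0^g\|^2}\Big)^{1/2}=\frac1{n^{3/2}} .$$

Formula (2.3) explains the gap between the last two. The residual norm in this step depends on the reciprocals of the eigencomponents. The smallest component of $r_0^g$ is typically of order $1/n$, while $r_0^u$ has no small component.

## 6. Conclusions

For a nonsingular real symmetric matrix and a real standard normal initial residual, the mean squared MR residual norm lies between $W_i^2$ and $(n-i)W_i^2$. The Lewis initial residual determines it up to a logarithmic factor, which cannot be removed in general. For the tridiagonal Toeplitz matrices of Section 4 we found the average curve up to absolute constants, and both ends of the general range occur within this family.

Proposition 2.1 shows that $\|r_i^g\|^2/W_i^2$ stochastically dominates a $\chi^2_1$ variable. Theorem 3.2 suggests that it may in turn be dominated by a $\chi^2_{n-i}$ variable. We have proved the corresponding inequality for the means, and we leave the stochastic inequality open.

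## Appendix

Let $N=n+1$, $\theta_k=k\pi/N$ and $1\le m\le n$. Integrals are means over one period. The mean of a trigonometric polynomial of degree less than $2N$ equals its average over any $2N$ equally spaced points. If such a polynomial $f$ is even, then

$$\sum_{k=1}^nf(\theta_k)=N\int f-\frac{f(0)+f(\pi)}2. \tag{A.1}$$

The Fejér kernel $F_b(\theta)=\sum_{|j|<b}(1-|j|/b)e^{\mathrm ij\theta}$ is even and nonnegative, with mean one. Hence, for $b\le n$ and all $\phi$,

$$\sum_{k=1}^n\big(F_b(\theta_k-\phi)+F_b(\theta_k+\phi)\big)\le2N. \tag{A.2}$$

Let $b=\lceil m/2\rceil$. The Jackson kernel $K=F_b^2/\int F_b^2$ has mean one and degree less than $m$. With $\widehat K(j)$ denoting its Fourier coefficients,

$$\int F_b^2=\frac{2b^2+1}{3b}\ge\frac m3,\qquad 1-\widehat K(j)\le\frac{3j}m\quad(j\ge1). \tag{A.3}$$

The first formula follows from Parseval's identity. The second follows from

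$$\big(1-\widehat K(j)\big)\int F_b^2=\sum_l\widehat F_b(l)\big(\widehat F_b(l)-\widehat F_b(l+j)\big)\le\frac jb\sum_l\widehat F_b(l)=j .$$

Finally, let $f(\theta)=t(\cos\theta)/(1+\varepsilon-\cos\theta)$, where $t$ is a polynomial of degree at most $m+1$ and $\varepsilon\ge m^{-2}$. Then the following Bernstein-type inequality holds:

$$\|f'\|_\infty\le16\,m\,\|f\|_\infty. \tag{A.4}$$

To prove it, define $a\in(0,1)$ by $(a+a^{-1})/2=1+\varepsilon$. Then $((1+a)/(1-a))^2=1+2/\varepsilon\le4m^2$, so that $1-a\ge1/(2m)$. Regard $f$ as a rational function of $\zeta=e^{\mathrm i\theta}$, and let $B(\zeta)=\zeta^m(\zeta-a)/(1-a\zeta)$. The product $Bf$ is analytic in the closed unit disk, where it is bounded by $\|f\|_\infty$. For $1-1/(4m)\le|\zeta|\le1$,

$$|B(\zeta)|\ge\frac34\cdot\frac{|\zeta|-a}{1-a|\zeta|}\ge\frac14 .$$

Since $f$ is invariant under $\zeta\mapsto1/\zeta$, it follows that $|f|\le4\|f\|_\infty$ within distance $1/(4m)$ of the unit circle. Cauchy's estimate now gives (A.4).
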